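# Beyond the Entity Resolution OASIS: The Label Complexity of F-Measure Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating an entity resolution (ER) system means paying for labels on record pairs, almost all of which are non-matches. The OASIS sampler of Marchant and Rubinstein estimates the F-measure consistently, and later work adds a central limit theorem and valid stopping rules. These results leave open how many labels an evaluation needs. We determine that number up to absolute constants, for arbitrary pools, strata and noisy oracles. An explicit quantity $T^\star$ is the least expected cost of guaranteeing a small error $\varepsilon$ with confidence $1-\delta$, for a sampler tuned to the distribution of oracle probabilities in every stratum. Our algorithm WADI needs no such knowledge. With $K$ strata it uses $O\big(K+(1+K/\ln(1/\delta))^{1/3}\,T^\star\big)$ labels, and both occurrences of $K$ are unavoidable.

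## 1. Introduction

Before commissioning labels for an ER evaluation, one would like to know what a given accuracy will cost and whether another sampler could do better. Three kinds of guarantee are currently available.

(i) The main theorem of Marchant and Rubinstein [1, Theorem 3] states that the OASIS estimate converges in probability to the F-measure.

(ii) Their later framework [2] gives strong consistency, a central limit theorem, and conditions for attaining the least asymptotic variance of the importance-weighted estimator.

(iii) Confidence sequences for adaptive audits [3, 4] allow labelling to stop as soon as a desired accuracy is certified.

The first two hold the pool fixed and let the budget grow without bound, whereas real budgets are far smaller than the pool. The third makes stopping safe, but does not show that it happens as early as possible. We give a finite-sample guarantee in the setting of [1], together with matching lower bounds.

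**Contributions.** Write $L=\ln(1/\delta)$.

1. The WADI algorithm, which estimates the F-measure to within $\varepsilon$ with probability $1-\delta$ under every oracle. It uses $O(K+(1+K/L)^{1/3}T^\star)$ labels in expectation, where $T^\star$ is given in Definition 3 (Theorem 2). Strong consistency is a corollary.
2. A proof that $T^\star$ is the label complexity of the problem (Theorem 3). The lower bound covers all adaptive samplers and estimators, including those that relabel pairs and know each stratum's distribution of oracle probabilities.
3. A proof that the factor $(K/L)^{1/3}$ and the additive $K$ are both necessary for a sampler without that knowledge (Theorem 4).

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. These do not depend on the pool, the class imbalance, the noise or the strata.

## 2. Background

### 2.1 Pools, strata and oracles

An ER system divides a finite pool $P$ of record pairs into predicted matches $P_+$ and predicted non-matches $P_-$, of sizes $N_+$ and $N_-$. Querying a pair $z$ returns a label $y\in\{0,1\}$ with probability $p(y|z)$, independently of earlier queries. Every query is charged. We write
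$$p_z=p(1|z),\qquad \sigma_z=\sqrt{p_z(1-p_z)},$$
and call the unknown vector $p\in[0,1]^P$ the *oracle*.

The pool is partitioned into non-empty strata $P_1,\dots,P_K$, typically by similarity score. We assume each stratum lies within $P_+$ or within $P_-$, which can be arranged by at most doubling $K$. Strata need not be homogeneous. Put
$$N_k=|P_k|,\qquad \pi_k=\frac1{N_k}\sum_{z\in P_k}p_z,\qquad \Sigma_k=\sum_{z\in P_k}\sigma_z .$$

### 2.2 The F-measure

Fix $\alpha\in[0,1]$ and let $\beta=1-\alpha$. The target of [1], with uniform weight on the pool, is $F=a/D$, where
$$a=\sum_{z\in P_+}p_z,\qquad b=\sum_{z\in P_-}p_z,\qquad u=\alpha N_++\beta b,\qquad D=u+\beta a .$$
It is defined when $D>0$. Precision and recall are the cases $\alpha=1$ and $\alpha=0$.

At accuracy $\varepsilon$, the sensitivities of $F$ to $a$ and $b$ are
$$c_+=\frac{1-\beta F+\varepsilon}{D}=\frac{u+\varepsilon D}{D^2},\qquad c_-=\frac{\beta(F+\varepsilon)}{D}=\frac{\beta(a+\varepsilon D)}{D^2}. \tag{1}$$
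We write $c_k=c_\pm$ when $P_k\subseteq P_\pm$, and call $\Delta_\pm=\varepsilon/c_\pm$ the *tolerances*. An empty class is ignored throughout, as is $P_-$ when $\beta=0$.

## 3. Problem formulation

**Definition 1 (Certified evaluation).** Let $0<\varepsilon<1$ and $0<\delta\le1/3$. A procedure queries pairs adaptively, stops after $\tau$ labels, and returns $\hat F$. It is *correct* if, under every oracle with $D>0$, it stops almost surely and $\Pr(|\hat F-F|>\varepsilon)\le\delta$.

A competitor who was told a deterministic oracle would already know every label. We instead tell the competitor everything about each stratum except which pair is which.

**Definition 2 (Informed benchmark).** A *resample* $p'$ of $p$ gives each pair, independently, the oracle probability of a uniformly random pair from its own stratum. It is *typical* if its sums satisfy $a'\in[a/10,10a]$ and $b'\in[b/10,10b]$. Define
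$$\mathrm{OPT}(p)=\inf\ \mathrm E[\tau\mid p'\text{ is typical}],$$
where the procedure is run on $p'$. The infimum is over all correct procedures, which may be designed with $p$ in hand.

For a deterministic oracle, the resample is the Bernoulli$(\pi_k)$ model of strata used by OASIS. If $p$ is constant on each stratum then $p'=p$, and $\mathrm{OPT}(p)$ is the least cost of any correct procedure on $p$ itself.

**Challenge: Variance that has not been seen.** A stratum that has returned only zeros may still contain matches. With a noisy oracle the difficulty recurs inside each stratum, because a few ambiguous pairs may carry all of the variance. Finding them helps, but costs labels.

**Approach: Screening.** To *screen* a stratum, label each pair once and form two *groups* according to this first label $y_z$. A *sweep* of a group labels every member again and *retires* those whose new label differs from $y_z$. After $j-1$ sweeps, the expected size of group $y$ and the expected number of retirements in its next sweep are
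$$S_{ky}(j)=\sum_{z\in P_k}p(y|z)^j,\qquad U_{ky}(j)=S_{ky}(j)-S_{ky}(j+1).$$
We use the convention $0^0=1$. Our complexity measure balances the cost of screening against the variance that remains afterwards.

**Definition 3 (Label complexity).** A *plan* $t$ assigns to each stratum either $t_k=0$, meaning no screening, or a pair of positive integer depths $t_k=(t_{k0},t_{k1})$. If $t_k=0$, put
$$C_k=0,\qquad w_k=N_k\sqrt{\pi_k(1-\pi_k)}.$$
Otherwise put
$$C_k=N_k+\sum_{y=0}^1\sum_{j=1}^{t_{ky}-1}S_{ky}(j),\qquad w_k=\Sigma_k+\sum_{y=0}^1\sqrt{S_{ky}(t_{ky})\,U_{ky}(t_{ky})}.$$
Then $T^\star=H+M$, where
$$H=\frac L\varepsilon\sum_kc_kN_k,\qquad M=\inf_t\Big\{\sum_kC_k+\frac L{\varepsilon^2}\Big(\sum_kc_kw_k\Big)^2\Big\}.$$

Every plan has $w_k\ge\Sigma_k$, by concavity when $t_k=0$. Also
$$H\ge L(N_++\beta N_-)/D\ge L. \tag{2}$$

We will treat the two classes separately. For a union of strata $Q$ and a tolerance $\Delta$, define
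$$H_Q(\Delta)=\frac{L|Q|}\Delta,\qquad M_Q(\Delta)=\inf_t\Big\{\sum_kC_k+\frac L{\Delta^2}\Big(\sum_kw_k\Big)^2\Big\},$$
with sums over the strata of $Q$. Then
$$H=\sum_\pm H_{P_\pm}(\Delta_\pm),\qquad M\asymp\sum_\pm M_{P_\pm}(\Delta_\pm). \tag{3}$$
Dividing $\Delta$ by $x$ multiplies each of $H_Q$ and $M_Q$ by at most $\max(1,x)^2$. Changing $L$ by a constant factor changes them by at most a constant factor. We refer to these two facts as *scaling*.

## 4. A New Algorithm: WADI

WADI stands for *Weighted Adaptive Doubling Importance sampling*. Its core, developed in Sections 4.1–4.3, estimates a sum $\theta=\sum_{z\in Q}p_z$ to within $\Delta$. Section 4.4 finds suitable tolerances and Section 4.5 assembles the estimate of $F$. Whenever $Q$ is fixed, we write $N=|Q|$ and $\Sigma=\sum_{z\in Q}\sigma_z$, and $K$ counts the strata of $Q$.

### 4.1 The instrumental distribution

Screening labels are stored and reused, so we regard each pair as having a fixed infinite *tape* of them. The tape determines $y_z$ and the index $m_z\in\{1,2,\dots,\infty\}$ of the sweep that would retire $z$. All other labels are drawn afresh. Let $r_z=|p_z-y_z|$.

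Each pair has a *guess* $g_z\in\{0,1\}$. In a screened stratum, $g_z=y_z$. An unscreened stratum counts as a single group, and its pairs share a guess $g_k$.

Given stratum weights $n_k$, let $q$ be the equal mixture of three distributions:

(i) the uniform distribution on $Q$;

(ii) the distribution on retired pairs proportional to $m_z^{-1/2}$;

(iii) the distribution that picks a non-empty group with probability proportional to its stratum's weight, and then a uniform member.

An undefined component is replaced by the uniform distribution. Draw $z\sim q$, obtain a fresh label $\ell$, and form the classical difference estimator [5]
$$X=(\ell-g_z)/q_z .$$
Given $q$ and the guesses, $\mathrm EX=\theta-\sum_zg_z$ and $|X|\le3N$. Moreover
$$\mathrm EX^2=\sum_z\frac{|p_z-g_z|}{q_z}\le3Y+6\Big(\sum_kn_k\Big)\sum_k\frac{\psi_k}{n_k}, \tag{4}$$
where
$$Y=\sum_{z:\,m_z<\infty}m_z^{-1/2}\cdot\sum_{z:\,m_z<\infty}r_zm_z^{1/2},\qquad \psi_k=\sum_{\text{groups }G\subseteq P_k}|G|\sum_{z\in G}|p_z-g_z|.$$
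The two terms of (4) come from components (ii) and (iii), using that a stratum has at most two groups.

### 4.2 Estimating a mean from a fixed distribution

We use a device of Huber [6]. Let $\kappa=\lceil6\ln(16/\delta)\rceil$. The *clock estimate* of the rate $x$ of a Poisson process is $\hat x=\kappa/(\text{time of the }\kappa\text{-th event})$. The ratio $x/\hat x$ is an average of $\kappa\ge24$ standard exponential variables. Chernoff's bound and the moments of the gamma distribution therefore give
$$\Pr\big(\hat x\notin[x/2,2x]\big)\le2e^{-\kappa/6}\le\delta/8,\qquad \mathrm E(\hat x/x)^j\lesssim1\quad(|j|\le4). \tag{5}$$
The expected running time is $\kappa/x$.

The next lemma is essentially due to Dagum, Karp, Luby and Ross [7]. We include a short proof.

**Lemma 1.** *Let $|X|\le B$ and $0<\Delta\le B$. From independent copies of $X$ one can estimate $\mathrm EX$ to within $\Delta$, with probability at least $1-\delta$, using an expected number of copies $\lesssim L\,\mathrm EX^2/\Delta^2+LB/\Delta$.*

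*Proof.* Draw copies at the times of a unit-rate Poisson process, and count each as an event with probability $X^2/B^2$. Add cost-free events at rate $\Delta/B$. This gives a clock estimate $\hat v$ of $v=\mathrm EX^2/B^2+\Delta/B$, using at most $\kappa B/\Delta$ copies on average.

Now average $n=\lceil4\hat vB^2\ln(4/\delta)/\Delta^2\rceil$ new copies. Bernstein's inequality bounds the failure probability by $2\exp(-n\Delta^2/(2B^2v))$, which is at most $\delta/2$ when $\hat v\ge v/2$. Both claims follow from (5). ∎

### 4.3 Allocating labels to strata

The weight $n_k$, which we call the *level* of stratum $k$, also controls its screening. At level $n<N_k$ the stratum is treated as unscreened. At level $n\ge N_k$ it is screened, and each group is swept until it is empty or another sweep would take the total cost of its sweeps above $n$. The resulting state is a function of $n$ and the tapes, and reaching it costs at most $3n$ labels.

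Write $\psi_k(n)$ for the value of $\psi_k$ at level $n$. To estimate it, label $n$ independent uniform members of each non-empty group $G$. Let $J_G$ count the labels that differ from the guess, and put
$$\hat\psi_k(n)=\sum_G|G|^2J_G/n .$$
This is a sum of independent variables in $[0,N_k^2/n]$, with mean $\psi_k(n)$.

> **Algorithm 1: Sum$(Q,\Delta,\delta)$**
>
> 1. If $\Delta\ge N$, return $0$.
> 2. For each $k$, let $g_k$ be the label of a uniformly random pair of $P_k$.
> 3. Let $T_0=K+\lceil LN/\Delta\rceil$. For $T=T_0,2T_0,4T_0,\dots$, run the following round.
>    - Set $A=TL/\Delta^2$ and $n_k=\lceil T(N_k/N+1/K)\rceil$ for all $k$.
>    - For each $k$, while $A\hat\psi_k(n_k)>n_k^2$, double $n_k$. *Abandon* the round as soon as $\sum_kn_k>4T$.
>    - Form $q$ and draw $T$ copies of $X$. If the average of $X^2$ exceeds $T\Delta^2/L$, *reject* the round.
>    - Otherwise *accept*: estimate $\mathrm EX$ by Lemma 1 with $B=3N$, add $\sum_zg_z$, and return the result.

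The tests in step 3 affect only the cost. Correctness rests on Lemma 1 alone, so no union bound over strata or rounds is needed.

### 4.4 Initialisation

The tolerances depend on the unknown oracle. To estimate them, we label uniform pairs from each class at Poisson times, count each label 1 as an event, and add cost-free events. Three clock estimates are taken in turn.

| Estimate | Labelling rate in $P_+$ | Labelling rate in $P_-$ | Cost-free rate | Rate estimated |
|---|---|---|---|---|
| $\hat D$ | $\beta N_+$ | $\beta N_-$ | $\alpha N_+$ | $D$ |
| $\hat a$ | $N_+$ | $0$ | $\varepsilon\hat D$ | $a+\varepsilon\hat D$ |
| $\hat u$ | $0$ | $\beta N_-$ | $\alpha N_++\varepsilon\hat D$ | $u+\varepsilon\hat D$ |

### 4.5 The complete procedure

> **Algorithm 2: WADI$(\varepsilon,\delta)$**
>
> 1. Compute $\hat D,\hat a,\hat u$. Set $\hat\Delta_+=\varepsilon\hat D^2/(48\hat u)$ and $\hat\Delta_-=\varepsilon\hat D^2/(48\beta\hat a)$.
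> 2. Let $\tilde a=\text{Sum}(P_+,\hat\Delta_+,\delta/4)$ and $\tilde b=\text{Sum}(P_-,\hat\Delta_-,\delta/4)$.
> 3. Let $\tilde D=\alpha N_++\beta(\tilde a+\tilde b)$. Return $\tilde a/\tilde D$, or $0$ if $\tilde D\le0$.

## 5. Label complexity of WADI

We analyse sums in Section 5.1 and pass to the F-measure in Section 5.2. Section 5.3 proves optimality.

### 5.1 Simple sums

Two lemmas prepare the analysis. The first limits the harm done by a test that underestimates a variance.

**Lemma 2.** *If $Z$ is a sum of independent variables in $[0,B]$ and $x\ge0$, then $\mathrm EZ\cdot\Pr(Z\le x)\le2x+3B$.*

*Proof.* Let $\mu=\mathrm EZ$. The claim is clear if $\mu\le2x$. Otherwise Chernoff's bound gives $\mu\Pr(Z\le\mu/2)\le\mu e^{-\mu/(8B)}\le8B/e$. ∎

The second compares a plan with its realisation on the tapes. Fix a plan $t$. If $t_k=0$, put
$$\hat C_k=0,\qquad \hat w_k^2=N_k\sum_{z\in P_k}\big(|p_z-g_k|+r_z\big).$$
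Otherwise let $G_y=\{z\in P_k:y_z=y,\ m_z\ge t_{ky}\}$ and put
$$\hat C_k=N_k+\sum_{z\in P_k}\min(m_z,\,t_{k,y_z}-1),\qquad \hat w_k^2=\sum_y|G_y|\sum_{z\in G_y}r_z .$$

**Lemma 3.** *We have $\psi_k(n)\le\hat w_k^2$ at every level $n\ge\hat C_k$. Furthermore*
$$\mathrm E\hat C_k=C_k,\qquad \mathrm E\hat w_k^2\le4w_k^2,\qquad \mathrm EY\le8\Sigma^2 .$$
*These three relations also hold when the left-hand sides are computed under a resample of $p$.*

*Proof.* For $t_k=0$ the first claim is immediate. For $t_k\neq0$, a level $n\ge\hat C_k$ pays for $t_{ky}-1$ sweeps of group $y$, so that group is contained in $G_y$.

The formula for $\mathrm E\hat C_k$ follows from $\Pr(y_z=y,\ m_z\ge j)=p(y|z)^j$. For $t_k\ne0$, expand the product and use independence between pairs:
$$\mathrm E\Big[|G_y|\sum_{z\in G_y}r_z\Big]\le S_{ky}(t_{ky})U_{ky}(t_{ky})+U_{ky}(t_{ky}).$$
The last term is at most $\sum_{z\in P_k}\sigma_z^2\le\Sigma_k^2$, so $\mathrm E\hat w_k^2\le2w_k^2$. For $t_k=0$, note that $\mathrm Er_z=2\sigma_z^2$. Each of $\sum_z|p_z-g_k|$ and $\sum_zr_z$ then has mean at most $2N_k\pi_k(1-\pi_k)$.

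Given $r_z=r>0$, the variable $m_z$ is geometric with parameter $r$. Hence
$$\mathrm Em_z^{-1/2}\le r\sum_{m\le1/r}m^{-1/2}+\sqrt r\le3\sqrt r,\qquad r\,\mathrm Em_z^{1/2}\le\sqrt r .$$
Since $\mathrm E\sqrt{r_z}\le\sqrt2\sigma_z$, the off-diagonal terms of $Y$ contribute at most $6\Sigma^2$. The diagonal terms contribute $\sum_z\mathrm Er_z\le2\Sigma^2$.

Resampling preserves independence between pairs, and preserves the sum over a stratum of any per-pair expectation. This covers every calculation above except the one involving $g_k$. For that one, use $\mathrm E[\pi_k'(1-\pi_k')]\le\pi_k(1-\pi_k)$. ∎

**Theorem 1.** *Under every oracle, Algorithm 1 returns a value within $\Delta$ of $\theta$ with probability at least $1-\delta$. With $H_Q=H_Q(\Delta)$ and $M_Q=M_Q(\Delta)$, its cost satisfies*
$$\mathrm E\tau\lesssim K+H_Q+M_Q+\big(KH_Q^2M_Q/L\big)^{1/3}.$$

*Proof.* Assume $\Delta<N$, since the other case is trivial. Correctness follows from Lemma 1 once the expected cost is shown to be finite.

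Fix a plan, and condition on the tapes and the guesses $g_k$. Define
$$\hat M=\sum_k\hat C_k+\frac L{\Delta^2}\Big[\Big(\sum_k\hat w_k\Big)^2+Y\Big],\qquad n_k^*=\hat C_k+200\hat M\frac{\hat w_k}{\sum_j\hat w_j},$$
reading $0/0$ as $0$. For a round $T$, put $v_k=A\hat w_k^2/n_k^*$. Then
$$n^*:=\sum_kn_k^*\le201\hat M,\qquad \sum_kv_k\le T/200 .$$
Let $n_k^0$ be the initial level in this round. Let $n_k$ be the level at which doubling would stop if the round were never abandoned.

*Growth of the levels.* Doubling at level $n$ adds $n$. Levels below $n_k^*$ add at most $2n_k^*$ in total. At a level $n\ge n_k^*$, Markov's inequality and Lemma 3 give
$$n\Pr\big(A\hat\psi_k(n)>n^2\big)\le A\psi_k(n)/n\le v_kn_k^*/n .$$
Summing over levels shows that $n_k$ is almost surely finite, and that
$$\mathrm E\sum_k(n_k-n_k^0)\le2n^*+T/100. \tag{6}$$

*Remaining variance.* If $n_k\ge n_k^*$ then $A\psi_k(n_k)/n_k\le v_k$. For a level $n<n_k^*$, Lemma 2 gives
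$$\frac{A\psi_k(n)}n\Pr\big(A\hat\psi_k(n)\le n^2\big)\le2n+\frac{3AN_k^2}{n^2}.$$
Since $n_k^0\ge TN_k/N$, the sum of these bounds over such levels is at most
$$4n_k^*+4AN^2/T^2=4n_k^*+4H_Q^2/(LT).$$
Such levels exist only if $n_k^*>n_k^0\ge T/K$, which holds for at most $Kn^*/T$ strata. Therefore
$$\mathrm E\sum_k\frac{A\psi_k(n_k)}{n_k}\le\frac T{200}+4n^*+\frac{4KH_Q^2n^*}{LT^2}. \tag{7}$$

*Acceptance.* We have $\sum_kn_k^0\le3T$, so abandonment requires the total growth in (6) to exceed $T$. If the round is not abandoned, (4) gives
$$\frac L{\Delta^2}\mathrm EX^2\le3\hat M+24\sum_k\frac{A\psi_k(n_k)}{n_k}.$$
By Markov's inequality, the probability of abandonment or rejection is at most
$$0.13+\frac{3\hat M+98n^*}T+\frac{96KH_Q^2n^*}{LT^3}.$$
This is at most $1/4$ once $T$ exceeds a suitable constant multiple of
$$\hat T=\hat M+(KH_Q^2\hat M/L)^{1/3}.$$
Under our conditioning the rounds are independent. Since $\sum_j2^j4^{-j}<\infty$, the sum of $T$ over all rounds started has expectation $\lesssim T_0+\hat T$.

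*Cost of a round.* Before its final estimate, a round uses at most $12T$ labels for screening, $16T$ for the estimates $\hat\psi_k$, and $T$ for the test. For any fixed $q$, apply Lemma 2 to the average of $X^2$:
$$\frac L{\Delta^2}\mathrm EX^2\cdot\Pr(\text{accept})\le2T+\frac{27H_Q^2}{LT}\le29T .$$
By Lemma 1, the final estimate also contributes $O(T)$ in expectation per round started.

The conditional expected cost is thus $\lesssim T_0+\hat T$. By Lemma 3, Minkowski's inequality and $\Sigma\le\sum_kw_k$,
$$\mathrm E\hat M\lesssim\sum_kC_k+\frac L{\Delta^2}\Big(\sum_kw_k\Big)^2 .$$
Apply Jensen's inequality to $\hat T$ and take the infimum over plans. ∎

### 5.2 The F-measure

**Theorem 2.** *WADI is correct. Under every oracle with $D>0$,*
$$\mathrm E\tau\ \lesssim\ K+H+M+(K/L)^{1/3}H^{2/3}M^{1/3}\ \lesssim\ K+(1+K/L)^{1/3}\,T^\star .$$

*Proof.* Suppose all three clock estimates are within a factor of two of their rates. Then $\hat D^2\le4D^2$, $\hat u\ge(u+\varepsilon D)/4$ and $\hat a\ge(a+\varepsilon D)/4$, so (1) gives $\hat\Delta_\pm\le\Delta_\pm/3$. Hence, except with probability $3\delta/8+\delta/2$,
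$$|\tilde a-a|\le\Delta_+/3,\qquad|\tilde b-b|\le\Delta_-/3 .$$
For $f=F\pm\varepsilon$ we have
$$\tilde a-f\tilde D=\mp\varepsilon D+(1-\beta f)(\tilde a-a)-\beta f(\tilde b-b).$$
Since $|1-\beta f|\le Dc_+$ and $\beta|f|\le Dc_-$, the last two terms total at most $2\varepsilon D/3$ in absolute value. Thus $(F-\varepsilon)\tilde D<\tilde a<(F+\varepsilon)\tilde D$. This forces $\tilde D>0$ and proves correctness.

By (5), the expected costs of the three clock estimates are at most constant multiples of
$$\frac{L\beta(N_++N_-)}D,\qquad\frac{LN_+}{D(F+\varepsilon)},\qquad\frac{L\beta N_-}{D(1-\beta F+\varepsilon)}.$$
Each is at most $H$, by (2) and the inequality $(F+\varepsilon)(1-\beta F+\varepsilon)\ge\varepsilon$. Next,
$$\frac{\Delta_+}{\hat\Delta_+}\le48\Big(\frac D{\hat D}\Big)^2\Big(1+\frac{\hat D}D\Big)\frac{\hat u}{u+\varepsilon\hat D},$$
and the same holds for $\Delta_-$ with $a$ in place of $u$. Conditioning on $\hat D$ and using (5) gives
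$$\mathrm E(\Delta_\pm/\hat\Delta_\pm)^2\lesssim1. \tag{8}$$
The cost bound now follows from Theorem 1, scaling and (3). ∎

The consistency guarantee of [1] follows for WADI, in a stronger form.

**Corollary 1.** *Run WADI with parameters $(2^{-i},\delta/(2i^2))$ for $i=1,2,\dots$, always reporting the latest output. The reported estimate converges to $F$ almost surely. With probability at least $1-\delta$, the $i$-th output is within $2^{-i}$ of $F$ for every $i$.*

*Proof.* Each run stops almost surely, and the failure probabilities sum to less than $\delta$. Apply the Borel–Cantelli lemma and the union bound. ∎

### 5.3 Optimality

We again begin with sums. A *target* on $Q$ assigns to each value of $\theta$ a set $O(\theta)$ of acceptable answers. It is *$\Delta$-separated on $I$* if $O(\theta)\cap O(\theta')=\emptyset$ whenever $\theta\in I$ and $|\theta'-\theta|\ge\Delta$.

In lower bounds we may assume $\delta\le10^{-4}$. For larger $\delta$, the median of a constant number of runs achieves this level, changing the cost and $L$ by constant factors.

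Let $\mathrm{kl}$ denote Bernoulli relative entropy, which satisfies $\mathrm{kl}(x,x')\ge x\ln(1/x')-\ln2$. Suppose oracles $p$ and $\tilde p$ have disjoint sets of acceptable answers, and a procedure answers acceptably with probability at least $1-\delta$ under both. The chain rule and data processing (cf. [8, Lemma 1]) give
$$\mathrm E_p\tau\cdot\max_z\mathrm{kl}(p_z,\tilde p_z)\ge L/2. \tag{9}$$

**Lemma 4.** *Let $\Delta\le N/4$ and let the target be $\Delta$-separated on $I$. Suppose a procedure answers acceptably with probability at least $1-\delta$ under every oracle. Then every $p$ with $\theta(p)\in I$ satisfies*
$$\mathrm E_p\tau\gtrsim H_Q(\Delta)+L\Sigma^2/\Delta^2 .$$

*Proof.* By symmetry between the labels, assume $\theta\le N/2$. Put $s=2\Delta/N\le1/2$ and $\tilde p_z=p_z+s(1-p_z)$. This raises $\theta$ by at least $\Delta$, and $\mathrm{kl}(p_z,\tilde p_z)\le-\ln(1-s)\le2s$. So (9) gives the first term. It also gives the second if $\Sigma^2\le16N\Delta$.

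Otherwise put $s=2\Delta/\Sigma$. Set $\tilde p_z=p_z+s\sigma_z$ for pairs with $\sigma_z\ge\Sigma/(2N)$, and leave the others unchanged. The changed pairs carry at least half of $\Sigma$, so $\theta$ rises by at least $\Delta$. They satisfy $s\le\sigma_z/4$, whence $s\sigma_z\le(1-p_z)/4$ and
$$\mathrm{kl}(p_z,\tilde p_z)\le\frac{s^2\sigma_z^2}{\tilde p_z(1-\tilde p_z)}\le2s^2 .$$
Apply (9) again. ∎

Lemma 4 does not capture the cost of finding where the variance lies. The next lemma does, by showing that no adaptive strategy improves on screening by more than a constant factor. Its proof is in the appendix.

**Lemma 5.** *Let the target be $\Delta$-separated on $I$, and let $\delta\le10^{-4}$. Consider a procedure that uses at most $n$ labels and may abstain. Suppose that:*

*(i) under every oracle, it gives an unacceptable answer with probability at most $\delta$;*

*(ii) under a resample $p'$ of $p$, with probability at least $0.4$ we have $\theta(p')\in I$ and it gives an acceptable answer.*

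*Then the quantities associated with $p$ satisfy $M_Q(\Delta)\lesssim n+H_Q(\Delta)+L\Sigma^2/\Delta^2$.*

**Theorem 3.** *Every oracle with $D>0$ satisfies $\mathrm{OPT}(p)\lesssim T^\star$. If $\varepsilon\le F(1-\beta F)/1000$, then*
$$\mathrm{OPT}(p)\asymp T^\star .$$

*Proof.* *Typical resamples.* A given pair is never drawn in the resample with probability at most $1/e$. Consider a sum, over one class, of a non-negative function of $p_z$. Markov's inequality, applied to the terms never drawn, shows that the resampled sum falls below a tenth of the original with probability at most $1/(0.9e)<0.41$. It exceeds ten times the original with probability at most $0.1$.

Each class is therefore typical with probability at least $0.49$, independently of the other. With probability at least $0.08$, it is typical and also satisfies $\Sigma'\ge\Sigma/10$. By (1), the tolerances of a typical resample are within constant factors of $\Delta_\pm$.

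*Upper bound.* Modify WADI as follows. In each class, fix a plan that attains $M_{P_\pm}(\Delta_\pm)$ to within an additive $H$. Replace steps 2 and 3 of Algorithm 1 by screening according to this plan, forming $q$ with weights $n_k=w_k$, and applying Lemma 1. In unscreened strata use the guess $g_k=\mathbf 1\{\pi_k>1/2\}$.

This procedure is correct under every oracle, because the mean and range of $X$ are as before. Under the resample, screening costs $\sum_kC_k$ on average. Screened strata have $\mathrm E\psi_k\le4w_k^2$ by Lemma 3, and unscreened strata have
$$\mathrm E\psi_k=N_k^2\min(\pi_k,1-\pi_k)\le2w_k^2 .$$
Strata with $w_k=0$ thus contribute nothing to (4), and the right-hand side of (4) has mean $\lesssim(\sum_kw_k)^2$. Given $p'$, initialisation is independent of screening. Lemma 1, (8) and (3) now bound the expected cost, conditional on $p'$ being typical, by $O(T^\star)$.

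*Separation.* Let $\varphi=F(1-\beta F)$ and $\eta=500\varepsilon/\varphi\le1/2$. The hypothesis implies $a,u>0$. With $x=a/u$ we have
$$F=\frac x{1+\beta x},\qquad \frac{dF}{d\ln x}=\frac x{(1+\beta x)^2}=\varphi .$$
This derivative changes by at most a factor $\lambda\ge1$ when $x$ changes by a factor $\lambda$. A typical resample has $x'$ within a factor $100$ of $x$. Changing $\ln x'$ by at least $\eta$ therefore changes the F-measure by at least $\eta\varphi/200>2\varepsilon$.

Fix one class at a typical resample and let $Q$ be the other. Call an answer acceptable if it is within $\varepsilon$ of the F-measure, which is defined for every oracle on $Q$. This target is $\Delta_\pm'$-separated on the typical range of $\theta$, where
$$\Delta_+'=20a\eta,\qquad\Delta_-'=20u\eta/\beta. \tag{10}$$
Indeed, such a change in $\theta$ alters $a'$ or $u'$ by a relative amount of at least $2\eta$, and so alters its logarithm by at least $\eta$. Since $c_+\le2\varphi/a$ and $c_-\le2\beta\varphi/u$, we have $\Delta_\pm'\lesssim\Delta_\pm$.

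*Lower bound.* Let a correct procedure have mean cost $\bar\tau<\infty$ on typical resamples. Halving a typical $p'$ on $P_+$ changes $\ln x'$ by $\ln2\ge\eta$, at a relative entropy of at most $\ln2$ per label. So (9) gives $\bar\tau\gtrsim L$.

Take $Q=P_\pm$ and $\Delta=\Delta_\pm'$. We claim that $H_Q(\Delta)+M_Q(\Delta)\lesssim\bar\tau$. If $\Delta>N/4$, the left-hand side is $O(L)$ and we are done.

Otherwise, fix a typical resample of the other class for which the conditional mean cost is at most $\bar\tau$. Treat that class's labels as internal randomness. Applying Lemma 4 on the event of probability at least $0.08$ above gives
$$H_Q(\Delta)+L\Sigma^2/\Delta^2\lesssim\bar\tau .$$
Now make the procedure abstain rather than exceed $10\bar\tau$ labels. The event in condition (ii) of Lemma 5 has probability at least $0.49(0.9-\delta)\ge0.4$, so $M_Q(\Delta)\lesssim\bar\tau$. This proves the claim. Scaling and (3) give $T^\star\lesssim\bar\tau$. ∎

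**Remark 1.** Lemma 3 holds under resampling, and typical resamples have comparable tolerances. The bound of Theorem 2 therefore also holds for WADI's mean cost over typical resamples, which is the criterion that defines $\mathrm{OPT}$.

By (2), Theorems 2 and 3 match up to an absolute constant whenever $K\lesssim L$. They also match whenever $M\gtrsim K+H\sqrt{K/L}$. In general, the dependence on $K$ cannot be improved.

**Theorem 4.** *Let $\alpha=1/2$ and let $K/L$ exceed a sufficiently large absolute constant. For each statement below there are a pool with $K+1$ strata and an accuracy $\varepsilon$ such that every correct procedure satisfies the statement under some oracle:*

*(a) $\mathrm E\tau\gtrsim(K/L)^{1/3}T^\star$, where $T^\star\ge K$;*

*(b) $\mathrm E\tau\gtrsim K$, where $T^\star\lesssim\sqrt{KL}$.*

In (b), $(K/L)^{1/3}T^\star\lesssim K(L/K)^{1/6}$. Thus neither term of $K+(1+K/L)^{1/3}T^\star$ can absorb the other. The proof, given in the appendix, applies Lemma 5 with whole strata playing the role of pairs.

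## 6. Comparison with existing samplers

Our comparison is analytical. Let $c_k^0$ be the value of $c_k$ at $\varepsilon=0$, and define the stratum-level and pair-level Neyman variances
$$V_{\rm str}=\Big(\sum_kc_k^0N_k\sqrt{\pi_k(1-\pi_k)}\Big)^2,\qquad V_{\rm pair}=\Big(\sum_kc_k^0\Sigma_k\Big)^2 .$$
With a limiting instrumental distribution $q$, the estimator of [1, 2, 9] has asymptotic variance
$$\sum_z\frac{\mathrm E\xi_z^2}{q_z},\qquad \xi_z=\frac{\ell\hat\ell-F(\alpha\hat\ell+\beta\ell)}D,$$
where $\ell$ and $\hat\ell$ are the label and prediction of $z$. For $z\in P_k$, the coefficient of $\ell$ in $\xi_z$ is $\pm c_k^0$. By Cauchy–Schwarz this variance is at least $V_{\rm pair}$, and it is at least $V_{\rm str}$ if $q$ is uniform within strata.

**OASIS.** The plan $t=0$ gives
$$T^\star\lesssim H+LV_{\rm str}/\varepsilon^2 .$$
Here the difference $c_k-c_k^0$ contributes $O(H)$, by Cauchy–Schwarz, (2) and $a+\beta b\le D$. So the best variance that OASIS could reach in the limit already bounds the $\varepsilon^{-2}$ term of $T^\star$ at every accuracy.

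**Pair-level samplers.** For a fixed pool, $\varepsilon^2T^\star/L\to V_{\rm pair}$ as $\varepsilon\to0$, because $w_k\ge\Sigma_k$ and $U_{ky}(j)\to0$. Up to a constant factor, WADI therefore matches or improves on the asymptotic optimum of [2, 9].

**Deterministic oracles.** Here $U_{ky}(1)=0$, and the formula reduces to
$$M=\min_{B\subseteq\{1,\dots,K\}}\Big\{\sum_{k\in B}N_k+\frac L{\varepsilon^2}\Big(\sum_{k\notin B}c_kN_k\sqrt{\pi_k(1-\pi_k)}\Big)^2\Big\}.$$
The best plan labels some strata in full and samples the rest.

**Class imbalance.** We always have $H\ge\beta F\,(N_-/D)\,L/\varepsilon$. However good the scores are, certifying a measure that involves recall has a cost linear in the imbalance $N_-/D$. Good strata can reduce only $M$.

## 7. Related work

**Efficient evaluation.** Sawade et al. [9] derived the asymptotically optimal instrumental distribution for F-measures. Marchant and Rubinstein [1, 2] made it adaptive and proved the limit theorems that are our starting point. Our uniform mixture component plays the role of their exploration term. Shekhar et al. [3] and Lin et al. [4] combine adaptive sampling and control variates with confidence sequences. The latter cover recall and F1, proving finite-sample validity and demonstrating label savings experimentally. To our knowledge, no earlier work gives matching finite-sample bounds on the label cost of F-measure estimation.

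**Adaptive stratified sampling.** Neyman allocation and fully enumerated strata are classical [5]. Étoré and Jourdain [10] learn the allocation asymptotically, and Hait [11] gives first-order results for anytime-valid designs. Baharav et al. [12] study fixed-confidence estimation of smooth functions of several means. Cube-root penalties for adaptation have appeared in related problems. Carpentier and Munos [13] obtain a worst-case excess variance of order $K^{1/3}n^{-4/3}$ at a fixed budget $n$, up to logarithms, and Baran et al. [14] find an exponent $4/3$ for adaptive integration. The hard instances in Theorem 4 use the same idea of hiding variance in a few strata.

**Instance-optimal estimation.** Dagum et al. [7] and Narayanan et al. [15] settle the case of a single distribution, where the cost is a variance term plus a range term. Lemma 4 is the analogue of their lower bounds. Our benchmark is modelled on order-oblivious optimality [16], and $U_{ky}$ is an expected missing mass in the sense of Good [17]. Lee and Valiant [18] give tight bounds for a different target, the fraction of coins in a population whose bias exceeds one half. Like theirs, our lower bound handles a fully adaptive sampler by accounting for information one item at a time.

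## 8. Conclusions

We have strengthened the consistency theorem for adaptive F-measure estimation to a characterisation of its label cost. The cost is of order $T^\star$ for an informed sampler, and WADI attains it up to a dependence on $K$ that no uninformed sampler can avoid. The bounds concern expected cost, and the lower bound requires $\varepsilon$ to be a small fraction of $F(1-\beta F)$. We have not optimised the constants or run experiments, so the practical performance of WADI remains to be assessed.

## Appendix

### Proof of Lemma 5

We construct a plan whose cost is comparable to that of the procedure. We then show that if the plan left too much variance, the resampling distribution could be perturbed so as to shift $\theta$ without the procedure noticing.

Let $\tau_z$ be the number of labels requested from $z$ under the resample, and put
$$n_k=\sum_{z\in P_k}\mathrm E\tau_z+\frac{LN_k}\Delta,\qquad\text{so that}\qquad\sum_kn_k\le n+H_Q(\Delta).$$

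**Step 1: The plan.** Each stratum has one or two *cells*. A cell has a label $y$, a depth $d$ and a batch size $h$. Within a cell we write $S=S_{ky}$.

If $N_k\ge100n_k$, set $t_k=0$. There is one cell, with $d=0$, $h=1$ and $y$ chosen so that $S(1)\ge N_k/2$.

Otherwise there is a cell for each $y$. Let $d=h$ be the least of $1,2,4,\dots$ such that
$$dS(d)\ge100n_k\qquad\text{or}\qquad S(2d)\le\tfrac34S(d), \tag{11}$$
and set $t_{ky}=4d$. While (11) fails, $dS(d)$ is below $100n_k$ and grows by a factor between $3/2$ and $2$ at each doubling. Also $S(1)\le N_k<100n_k$. Hence $d$ exists, $dS(d)\le200n_k$, and
$$\sum_{j=1}^{4d-1}S(j)\le\sum_{i\ge0:\,2^i\le2d}2^iS(2^i)\le900n_k .$$
In both cases $C_k\lesssim n_k$.

For a cell, let $\nu$ be the law of $x=p(y|z)$ for uniform $z\in P_k$. Let $\nu_j$ be $\nu$ reweighted by $x^j$ and normalised. Define
$$R=1-x^h,\qquad\rho=\mathrm E_{\nu_{3d}}R=1-\frac{S(3d+h)}{S(3d)},\qquad\omega=S(3d)\sqrt{\rho/h}.$$
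If $S(3d)=0$, set $\omega=0$ and discard the cell. By Hölder's inequality $S$ is log-convex, so $S(j+h)/S(j)$ is non-decreasing in $j$.

For $d\ge1$, monotonicity of $U_{ky}$ gives $U_{ky}(4d)\le(S(3d)-S(4d))/d=S(3d)\rho/h$. For $d=0$ we have $w_k=N_k\sqrt{\rho(1-\rho)}$. Thus in both cases
$$w_k\le\Sigma_k+\sum_{\text{cells of }k}\omega .$$

**Step 2: Easy and hard cells.** Since $R(1-R)\le hx(1-x)$,
$$N_k\,\mathrm E_\nu\sqrt{R(1-R)}\le\sqrt h\,\Sigma_k. \tag{12}$$
We call two kinds of cell *easy*, and show that both have $\omega\le4\Sigma_k$.

The first kind has $d\ge1$ and $S(2d)\le\frac34S(d)$. Then
$$\sqrt h\,\omega\le S(d)\le4\big(S(d)-S(2d)\big)=4N_k\mathrm E_\nu[R(1-R)],$$
and (12) applies.

Every other cell has $\rho\le1/2$ and $S(3d)\ge S(d)/2$. For $d\ge1$ this follows from log-convexity, and for $d=0$ from the choice of $y$. Such a cell is of the second kind if $\mathrm E_{\nu_{3d}}|R-\rho|\le\rho/8$. In that case $|R-\rho|\le\rho/2$ with $\nu_{3d}$-probability at least $3/4$, and on this event $R(1-R)\ge\rho/8$. So $\mathrm E_{\nu_{3d}}\sqrt{R(1-R)}\ge\sqrt\rho/4$. Since $S(3d)\nu_{3d}\le N_k\nu$ as measures, (12) applies again.

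The remaining cells are *hard*. They satisfy
$$hS(d)\ge100n_k,\qquad S(3d)\ge S(d)/2,\qquad\mathrm E_{\nu_{3d}}|R-\rho|>\rho/8. \tag{13}$$
The first inequality and $n_k\ge LN_k/\Delta$ imply $1/h\le\Delta$.

Let $\Gamma_y$ be the sum of $\omega^2/n_k$ over hard cells with label $y$. By Cauchy–Schwarz,
$$\Big(\sum_kw_k\Big)^2\lesssim\Sigma^2+(\Gamma_0+\Gamma_1)\sum_kn_k .$$
It therefore suffices to prove $\Gamma_y\lesssim\Delta^2/L$. By symmetry take $y=0$, so that $x=1-p_z$. Write $\Gamma=\Gamma_0$ and assume $\Gamma>0$. For each hard cell with label $0$, put
$$s_k=\frac{\gamma S(3d)}{n_k}\le\frac{\gamma\Delta}L,\qquad\text{where}\quad\gamma=\frac{6400\Delta}\Gamma .$$
If $\gamma\Delta/L>1/2$, the required bound on $\Gamma$ already holds. So we may assume that every $s_k\le1/2$.

**Step 3: Two distributions on oracles.** In each stratum with such a cell, generate the pairs independently as follows.

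- With probability $S(d)/N_k$, *mark* $z$ and draw two independent *candidates* from $\nu_d$, ordered as $x_z^-\le x_z^+$. Put $s_z=s_k(x_z^-)^d$.
- Otherwise draw a single value $x_z^-=x_z^+$ from $\nu$ reweighted by $1-x^d$. Put $s_z=0$.

Under the *null* distribution, the pair's probability $x_z$ of label 0 is $x_z^-$ or $x_z^+$ with equal probability. Under the *alternative*, it is $x_z^-$ with probability $(1+s_z)/2$. Pairs in all other strata are unmarked, have $s_z=0$, and have both candidates equal to their resampled value.

The null distribution is exactly that of the resample. Under it, a pair with value $x_z$ in a perturbed stratum is marked with probability $x_z^d$. Since $x_z^-\le x_z$,
$$\mathrm E[s_z^2\mid x_z]\le s_k^2x_z^{3d}. \tag{14}$$

Let $\mathcal D$ consist of the marks, the candidates, the procedure's internal randomness and the labels it sees. The procedure itself does not see the marks or candidates. The likelihood of the labels factorises over pairs, so the choices between candidates are independent given $\mathcal D$ under both distributions.

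Encode the choice of $x_z^-$ as $+1$ and that of $x_z^+$ as $-1$. Let $\mu_z$ be the null conditional mean of this sign given $\mathcal D$. The likelihood ratio of $\mathcal D$, alternative to null, is then $\prod_z(1+s_z\mu_z)$. From now on, probabilities refer to the null unless stated otherwise.

**Step 4: The two laws of $\mathcal D$ are close.** Given the marks and candidates, $\mu_z$ has mean zero. It can be positive only if a 1 is seen at $z$. Under the same conditioning, therefore,
$$\mathrm E\mu_z^2\le\mathrm E|\mu_z|=2\,\mathrm E\max(\mu_z,0)\le2\Pr(\text{a 1 is seen at }z).$$
Since $-\ln(1+v)\le-v+v^2$ for $|v|\le1/2$, the relative entropy of the null law of $\mathcal D$ with respect to the alternative law satisfies
$$\mathrm{KL}\le2\sum_z\mathrm E\big[s_z^2\,\mathbf 1\{\text{a 1 is seen at }z\}\big].$$

Regard all labels of each pair as drawn in advance on a tape. Let $\tau_z^0$ be the number of labels that would be requested from $z$ if its tape were replaced by zeros. This variable is independent of the mark, candidates, value and tape of $z$. If the tape begins with $j$ zeros, then $\tau_z>j$ exactly when $\tau_z^0>j$. Consequently
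$$\Pr(\tau_z^0>j)\,S(j)/N_k\le\Pr(\tau_z>j). \tag{15}$$

Cut each tape into batches of $h$ labels, numbered from $0$. If the first 1 lies in batch $i$ and is seen, then $\tau_z^0>ih$. By (14) and log-convexity,
$$\begin{aligned}\mathrm E\big[s_z^2\mathbf 1\{\text{a 1 is seen at }z\}\big]&\le s_k^2\sum_{i\ge0}\Pr(\tau_z^0>ih)\,\mathrm E_\nu\big[x^{3d+ih}(1-x^h)\big]\\&\le s_k^2\rho\sum_{i\ge0}\Pr(\tau_z^0>ih)\frac{S(3d+ih)}{N_k}.\end{aligned}$$

Add up the last sum over $z\in P_k$. If $d=0$, (15) bounds the total by $\sum_z\mathrm E\tau_z\le n_k$. If $d=h$, the terms with $i=0$ total at most $S(d)\le200n_k/h$. By (15), the others total at most
$$\sum_z\sum_{i\ge1}\Pr(\tau_z>ih)\le n_k/h .$$
Hence
$$\mathrm{KL}\le402\sum_k\frac{s_k^2\rho\,n_k}h=402\gamma^2\Gamma\lesssim\frac{\Delta^2}\Gamma. \tag{16}$$

**Step 5: The two posteriors of $\theta$ are far apart.** Given $\mathcal D$, the null probability of choosing $x_z^-$ is $\lambda_z=(1+\mu_z)/2$. The alternative probability exceeds it by
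$$\frac{s_z\lambda_z(1-\mu_z)}{1+s_z\mu_z}\ge0. \tag{17}$$
We can therefore couple the null oracle $p'$ with a draw $p''$ from the alternative posterior. Given $\mathcal D$, pairs *switch* from $x_z^+$ to $x_z^-$ independently, with probabilities (17), and otherwise agree. In particular $p''\ge p'$ in every coordinate.

Call $z$ *quiet* if it is marked, at most $d$ of its labels were seen, and all of those were zero. A quiet pair has $\mu_z\le0$ and $\lambda_z\ge(x_z^-)^d/2$, so it switches with probability at least $s_k(x_z^-)^{2d}/2$. A switch raises $\theta$ by $x_z^+-x_z^-$, which is at least
$$\iota_z=\big((x_z^+)^h-(x_z^-)^h\big)/h\in[0,\Delta].$$
Let $W$ be the sum of $\iota_z$ over quiet pairs that switch. Then $\theta(p'')\ge\theta(p')+W$.

To bound $\mathrm E[W\mid\mathcal D]$ from below, define
$$Z_z=\tfrac12s_k(x_z^-)^{2d}\iota_z\,\mathbf 1\{z\text{ is marked and its tape begins with }d\text{ zeros}\},$$
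$$Z=\sum_zZ_z,\qquad Z'=\sum_zZ_z\mathbf 1\{\tau_z^0>d\}.$$
A pair with $Z_z>0$ and $\tau_z^0\le d$ is quiet, so $\mathrm E[W\mid\mathcal D]\ge Z-Z'$.

Given the candidates, the tape begins with $d$ zeros with probability at least $(x_z^+)^{2d}/2$. Let $x,\tilde x$ denote independent draws, with corresponding values $R,\tilde R$. Then
$$\begin{aligned}\sum_{z\in P_k}\mathrm EZ_z&\ge\frac{s_kS(d)}{4h}\,\mathrm E_{\nu_d\otimes\nu_d}\big[(x\tilde x)^{2d}|R-\tilde R|\big]\\&=\frac{s_kS(3d)^2}{4hS(d)}\,\mathrm E_{\nu_{3d}\otimes\nu_{3d}}|R-\tilde R|\ \ge\ \frac{s_kS(3d)\rho}{64h},\end{aligned}$$
by Jensen's inequality and (13). Summing over strata gives $\mathrm EZ\ge\gamma\Gamma/64=100\Delta$. The $Z_z$ are independent and lie in $[0,\Delta]$, so Chebyshev's inequality gives $\Pr(Z<\mathrm EZ/2)\le0.04$.

By (15), (13) and $h\le d+1$,
$$\frac1{N_k}\sum_{z\in P_k}\Pr(\tau_z^0>d)\le\frac{n_k}{hS(d)}\le\frac1{100}.$$
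Each $Z_z$ is independent of $\tau_z^0$, and its mean is constant within a stratum. Thus $\mathrm EZ'\le\mathrm EZ/100$, and $\Pr(Z'>\mathrm EZ/4)\le0.04$.

With probability at least $0.92$, then, $\mathrm E[W\mid\mathcal D]\ge25\Delta$. Given $\mathcal D$, the variable $W$ is a sum of independent terms in $[0,\Delta]$. On that event, Chebyshev's inequality gives $\Pr(W<\Delta\mid\mathcal D)\le0.16$. Altogether
$$\Pr\big(\theta(p'')\ge\theta(p')+\Delta\big)\ge0.76 .$$

**Step 6: Conclusion.** Combine this with condition (ii) and separation. With probability at least $0.16$, the procedure gives an answer outside $O(\theta(p''))$.

Let $f(\mathcal D)$ be the alternative posterior probability that an unacceptable answer was given. We have shown that $f$ has null mean at least $0.16$. By condition (i), its alternative mean is at most $\delta$. Data processing gives
$$\mathrm{KL}\ge0.16L-\ln2\ge0.08L,$$
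since $\delta\le10^{-4}$. Together with (16), this yields $\Gamma\lesssim\Delta^2/L$. ∎

### Proof of Theorem 4

Both parts use one construction, with an integer parameter $j\le K/2$ and a parameter $\pi$ whose reciprocal is an integer. One stratum holds $j$ predicted matches, all with $p_z=1$. The other $K$ strata each hold $1/\pi$ predicted non-matches. Such a stratum is *active* if $p_z=\pi$ throughout, and *inactive* if $p_z=0$ throughout.

Consider the family of oracles in which between $j/10$ and $10j$ of these strata are active and the rest are inactive. Set $\varepsilon=\sqrt{L/j}$. In both parts below, $\varepsilon$ is as small as we wish once $K/L$ is large.

Throughout the family $c_\pm\asymp1/j$. Using the plan $t=0$ to bound $M$, we obtain
$$H\asymp\frac K\pi\sqrt{\frac Lj},\qquad M\lesssim\frac{j(1-\pi)}\pi. \tag{18}$$

All pairs of a stratum respond identically. So we may view the $K$ strata of predicted non-matches as $K$ single items, forming a set $Q$ with one stratum. Take as reference an oracle with exactly $j$ active items. It has $a=b=u=j$ and $F=2/3$, and the sum over $Q$ is $\theta=\pi b$. Its typical resamples on $Q$ belong to our family, and occur with probability at least $0.49$. By (10), the target is separated on the typical range at a scale $\Delta\asymp\pi\varepsilon j=\pi\sqrt{Lj}$.

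Let $\bar\tau$ be the largest expected cost of a given correct procedure over the family. Make it abstain rather than exceed $10\bar\tau$ labels. As in the proof of Theorem 3, Lemma 5 applies, and gives
$$M_Q(\Delta)\lesssim\bar\tau+\frac K\pi\sqrt{\frac Lj}+\frac{j(1-\pi)}\pi. \tag{19}$$

We claim that $M_Q(\Delta)\gtrsim K/\pi$. Since $L/\Delta^2\asymp1/(\pi^2j)$, it suffices to show that every plan has cost $\gtrsim K/\pi$ or has $w^2\gtrsim Kj\pi$. There are four cases.

- The plan $t=0$ has $w^2\ge Kj\pi/2$.
- If $\pi=1$, every other plan costs at least $K$.
- If $\pi\le1/2$ and the depth $t_0$ for label 0 exceeds $1/\pi$, the plan costs at least $K/(2\pi)$, because at least $K/2$ items always return 0.
- If $\pi\le1/2$ and $t_0\le1/\pi$, then $w^2\ge(K/2)\,j\pi(1-\pi)^{t_0}\ge Kj\pi/8$.

For (a), take $\pi=1/K$ and $j=\lceil K^{2/3}L^{1/3}\rceil$. By (18), $T^\star\asymp j/\pi=jK$ throughout the family, so $T^\star\ge K$ when $K/L$ is large. The last two terms of (19) are $O(j/\pi)$, which is then a small fraction of $K/\pi$. Hence
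$$\bar\tau\gtrsim K/\pi\asymp(K/L)^{1/3}T^\star .$$

For (b), take $\pi=1$ and $j=\lfloor K/2\rfloor$. By (18), $T^\star\asymp\sqrt{KL}$. Inequality (19) gives $K\lesssim\bar\tau+\sqrt{KL}$, so $\bar\tau\gtrsim K$ when $K/L$ is large. ∎
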